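\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\AND}{AND}

\title{Logarithmic, Linear, and Exponential Stopping Times\\
in Hilbert's Projective Metric\\
for Computing a R\'enyi Information Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the alternating minimization algorithm of Kamatsuka et al.\ for the
order-$\alpha$ R\'enyi information measure. Tsai et al.\ (arXiv:2409.02640)
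proved that it contracts Hilbert's projective metric for $\alpha>1/2$, and for
$\alpha=1/2$ under full support. We determine what remains of this guarantee at
and below $1/2$. Stop the algorithm once two consecutive iterates are within a
fixed distance $\eps\le1$. Over all full-support distributions of projective
diameter at most $\kappa$ and all initial points, the worst-case number of
iterations is $\Theta(\log\kappa)$ for $\alpha\in(1/2,1)\cup(1,\infty)$,
$\Theta(\kappa)$ for $\alpha=1/2$, and $e^{\Theta(\kappa)}$ for
$\alpha\in(0,1/2)$. For every $\alpha\in(0,1/2)$, we also construct a
distribution and an initial point, described by $k^{O(1)}$ bits, for which each
of the first $2^k$ steps has length greater than one. For rational $\alpha$ in
this range, deciding whether the algorithm converges to the minimizer from a
given initial point is PSPACE-hard. From the uniform initial point, in contrast,
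the stopping time under full support is polynomial in the input length and
$1/\eps$.
\end{abstract}

\section{Introduction}

Let $[d]\coloneqq\{1,\dots,d\}$, and let $\Delta(S)$ be the probability simplex
on a finite set $S$. Given $p\in\Delta([m]\times[n])$ and
$\alpha\in(0,1)\cup(1,\infty)$, the R\'enyi information measure of Lapidoth and
Pfister~\cite{LP} and Tomamichel and Hayashi~\cite{TH} is
\begin{equation}\label{eq:problem}
f^\star\coloneqq\min_{x\in\Delta([m])}\min_{y\in\Delta([n])}f(x,y),\qquad
f(x,y)\coloneqq D_\alpha(p\,\|\,x\otimes y),
\end{equation}
where $D_\alpha(p\|q)\coloneqq(\alpha-1)^{-1}\log\sum_s p(s)^\alpha
q(s)^{1-\alpha}$. It governs error exponents in testing against independence.
Throughout the paper, $p$ and the initial point $x_1$ have full support.

Kamatsuka et al.~\cite{KKY} minimize over $x$ and $y$ in turn. With
$A\coloneqq p^\alpha$, their algorithm is
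\begin{equation}\label{eq:alg}
y_t=V_\alpha(x_t)\propto(A^\top x_t^{1-\alpha})^{1/\alpha},\qquad
x_{t+1}=U_\alpha(y_t)\propto(Ay_t^{1-\alpha})^{1/\alpha},
\end{equation}
where powers are entry-wise and each iterate is scaled to sum to one.

Put $\gamma\coloneqq1/\alpha-1$. Tsai, Wang, Cheng, and Li~\cite{TWCL} showed
that $U_\alpha$ and $V_\alpha$ are $\abs\gamma$-Lipschitz in Hilbert's projective
metric $\dH$. They improved the constant to
$\abs\gamma\tanh(\alpha\delta(p)/4)$, where
\[
\delta(p)\coloneqq\log\max_{i,i',j,j'}\frac{p(i,j)p(i',j')}{p(i,j')p(i',j)}
\]
is the projective diameter of $p$. This gives linear convergence from every
initial point when $\alpha\ge1/2$.

For $\alpha<1/2$, problem~\eqref{eq:problem} is not convex~\cite{LP}, so one does
not expect the algorithm to find a global minimizer. One might still expect it
to settle down quickly. To make this precise, define
\[
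r_t\coloneqq\dH(x_{t+1},x_t),\qquad
\tau_\eps\coloneqq\min\{t\ge1: r_t\le\eps\}.
\]
This stopping rule is meaningful at every order. The number $e^{\alpha r_t}$ is
the ratio of the largest to the smallest entry of $-\nabla_xf(x_t,y_t)$, so $r_t$
measures stationarity. For $\alpha>1/2$, contractivity gives
$\dH(x_t,x^\star)\le r_t/(1-\gamma^2)$, where $(x^\star,y^\star)$ is the
minimizer. For $\alpha=1/2$, the Collatz--Wielandt inequality gives
$f(x_t,y_t)-f^\star\le r_t/2$.

We prove the following results for $\eps\in(0,1]$.
\begin{itemize}
\item Fix $\alpha$ and $\eps$. The largest value of $\tau_\eps$ over all $x_1$
and all $p$ with $\delta(p)\le\kappa$ is $\Theta(\log\kappa)$ above order $1/2$,
$\Theta(\kappa)$ at $1/2$, and $e^{\Theta(\kappa)}$ below $1/2$
(Theorem~\ref{thm:tri}). At $1/2$, our upper bound is $7\kappa/\eps+4$, whereas
the contraction factor of~\cite{TWCL} gives $O(e^{\kappa/4}\log(\kappa/\eps))$.

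\item For every $\alpha\in(0,1/2)$, there are inputs $(p,x_1)$ of $k^{O(1)}$ bits
with $\tau_1>2^k$ (Theorem~\ref{thm:exp}). The iterates do not merely crawl along
a flat part of the objective. Each of these steps has length greater than one.

\item For every rational $\alpha\in(0,1/2)$, it is PSPACE-hard to decide from
$(p,x_1)$ whether the iterates converge to the minimizer
(Theorem~\ref{thm:pspace}). Thus, unless $\mathrm P=\mathrm{PSPACE}$, no
polynomial-time criterion extends the guarantee of~\cite{TWCL} to exactly the
inputs on which the algorithm succeeds.

\item The examples of Theorem~\ref{thm:exp} need a poor initial point. For
$\alpha\in(0,1/2)$ and uniform $x_1$, the stopping time is polynomial in the
input length and $1/\eps$ (Theorem~\ref{thm:uniform}).
\end{itemize}

\paragraph{Notations}
Products, quotients, and inequalities of vectors are entry-wise. We write
$u\propto v$ if $u$ is a positive multiple of $v$, and $e_i$ for the $i$-th
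standard basis vector. The imaginary unit is $\ii$. The order $\alpha$ is fixed,
and implied constants may depend on it.

\section{Related Work}

After a change of variables, \eqref{eq:alg} with $\alpha<1$ is Boyd's nonlinear
power method~\cite{Boyd} for the $\ell_{1/(1-\alpha)}\to\ell_{1/\alpha}$ norm of
$A$. In the range corresponding to $\alpha\ge1/2$, Bhaskara and
Vijayaraghavan~\cite{BV} analyzed this method through the same residual $r_t$.
Their iteration bound grows at least linearly with the ratio of the largest to
the smallest entry of $A$. Objois and Vladu~\cite{OV} approximate the norm in
nearly linear time in that range. Burri~\cite{Burri} studied the quantum version
of~\eqref{eq:alg}, as well as its classical contractivity.

For $\alpha<1/2$, the closest work is that of Gautier, Hein, and
Tudisco~\cite{GHT}. Their theorem gives global convergence when
$\gamma\tanh(\alpha\delta(p)/4)<1$. They also give $2\times2$ examples with
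several fixed points beyond the contraction threshold. We know of no earlier
superpolynomial lower bound on $\tau_1$, and of no earlier hardness result for
predicting this algorithm.

Results of the latter two kinds are known for other methods. The $k$-means method
can take exponentially many iterations~\cite{Vattani}. Predicting the $k$-means
method~\cite{RW}, the simplex method~\cite{FS}, or gradient descent on a function
given by a circuit~\cite{FGHS} is PSPACE-hard. Here the only freedom is the
choice of a positive matrix and an initial point. The unnormalized update is
order-preserving and convex, so it cannot negate a signal, and the objective is
monotone along the iterates, so it cannot cycle.

Our construction borrows three ideas: creating oscillations by repeated
composition~\cite{Telgarsky}, networks with non-negative weights and convex
activations~\cite{AXK}, and carrying each bit together with its
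complement~\cite{Goldschlager}. Our analysis at $\alpha=1/2$ uses the entropy of
conditioned random walks, following Sa\u{g}lam's proof of the Blakley--Dixon
conjecture~\cite{Saglam}. The lower estimate in Lemma~\ref{lem:harnack} is
essentially his inequality. We need a matching upper estimate, and we prove both.

\section{Preliminaries}

For positive vectors $u$ and $v$, Hilbert's projective metric is
\[
\dH(u,v)\coloneqq\log\max_{i,j}\frac{u(i)v(j)}{v(i)u(j)}.
\]
We use the following standard facts~\cite{LN}.

\begin{lemma}\label{lem:basic}
Let $u,v,w$ be positive vectors and $A$ a positive matrix.
\begin{enumerate}[label=(\roman*)]
\item $\dH(u^r,v^r)=\abs r\dH(u,v)$ for $r\in\R$, and $\dH(wu,wv)=\dH(u,v)$.
\item $\dH(Au,Av)\le\dH(u,v)$. Also $\dH(Au,Av)\le\delta(A)$, even if $u$ and $v$
are only non-negative and non-zero.
\item If $u$ and $v$ are probability vectors, then $u\le e^{\dH(u,v)}v$.
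\end{enumerate}
\end{lemma}

Since $\delta(A)=\delta(A^\top)=\alpha\delta(p)$, the maps $U_\alpha$ and
$V_\alpha$ are $\abs\gamma$-Lipschitz, and their ranges have diameter at most
$\delta(p)$.

\begin{lemma}\label{lem:descent}
For $\alpha\in(0,1)$ and all probability vectors $x$ and $y$,
\[
f(x,y)-f(U_\alpha(y),y)=D_\alpha(U_\alpha(y)\,\|\,x)
\ge\frac\alpha2\norm{U_\alpha(y)-x}_1^2.
\]
The analogous statement holds for $V_\alpha$.
\end{lemma}

The equality is Sibson's identity~\cite{Sibson}, and follows by substitution. The
inequality is Pinsker's inequality for the R\'enyi
divergence~\cite[Theorem~31]{vEH}. Hence $f$ does not increase along the
iterates, and every minimizer satisfies $x^\star=U_\alpha(y^\star)$ and
$y^\star=V_\alpha(x^\star)$.

In all our examples, $p$ is symmetric. Let $z_0,z_1,z_2,\dots$ be positive
multiples of $x_1^{1-\alpha},y_1^{1-\alpha},x_2^{1-\alpha},\dots$. Then
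\begin{equation}\label{eq:sym}
z_{s+1}\propto(Az_s)^\gamma,\qquad
r_t=\frac{\dH(z_{2t},z_{2t-2})}{\abs{1-\alpha}}.
\end{equation}
Scaling $A$ has no effect, so any symmetric positive matrix $A$ and any positive
vector $z_0$ define an instance.

\section{Stopping Time in Terms of the Projective Diameter}

This section determines how the worst-case stopping time grows with $\delta(p)$
at every order.

\subsection{Three Growth Rates}

Let $\mathcal T_\alpha(\kappa,\eps)$ be the supremum of $\tau_\eps$ over all $m$
and $n$, all $p$ with $\delta(p)\le\kappa$, and all $x_1$.

\begin{theorem}\label{thm:tri}
Fix $\alpha$ and $\eps\in(0,1]$. The following hold for all sufficiently large
$\kappa$, with implied constants depending on $\alpha$ and $\eps$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha\in(1/2,1)\cup(1,\infty)$, then
$\mathcal T_\alpha(\kappa,\eps)=\Theta(\log\kappa)$.
\item If $\alpha=1/2$, then
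$\kappa/(24\eps)\le\mathcal T_\alpha(\kappa,\eps)\le7\kappa/\eps+4$. The upper
bound holds for all $\kappa>0$.
\item If $\alpha\in(0,1/2)$, then $\mathcal T_\alpha(\kappa,\eps)$ is
$\Omega(e^{\alpha\kappa/2})$ and $O(\kappa e^{2\alpha\kappa})$.
\end{enumerate}
\end{theorem}

The upper bound in (i) is a direct consequence of~\cite{TWCL}. The upper bound in
(ii) rests on the next lemma, which does not assume a spectral gap. We prove it
in Appendix~\ref{app}.

\begin{lemma}\label{lem:harnack}
Let $X$ and $Y$ be finitely valued random variables. Put $Z_s=X$ for even $s$ and
$Z_s=Y$ for odd $s$. Let $g_0$ and $h_0$ be positive functions of $X$, each with
maximum at most $e^\beta$ times its minimum. Define
\[
g_s=\E[g_{s-1}\mid Z_s],\qquad h_s=\E[h_{s-1}\mid Z_s],\qquad J_k=\E[g_0h_k].
\]
Then, for every even $k\ge\max\{2,12\beta\}$,
\[
-\frac{2\beta}{k}\le\log\frac{J_{k+2}}{J_k}\le\frac{12\beta}{k}.
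\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:tri}: Lower Bounds}

In the first two examples, put $u_s\coloneqq\log(z_s(1)/z_s(2))$.

\emph{(i)} Take $A=\left(\begin{smallmatrix}1&b\\b&1\end{smallmatrix}\right)$ with
$b=e^{-\alpha\kappa/2}$, so that $\delta(p)=\kappa$, and take
$u_0=\alpha\kappa/4$. Then
\[
u_{s+1}=\gamma\log\frac{e^{u_s}+b}{be^{u_s}+1}.
\]
The logarithm is an odd function of $u_s$, and its derivative on $[-u_0,u_0]$
lies in $[1-2\sqrt b,1]\subseteq[1/2,1]$. Therefore
$\abs{u_{s+2}-u_s}\ge(1-\gamma^2)(\abs\gamma/2)^su_0$, and
$\tau_\eps=\Omega(\log\kappa)$.

\emph{(ii)} Take
$A=\left(\begin{smallmatrix}1&b\\b&e^{-\eps}\end{smallmatrix}\right)$ with
$b=e^{-\kappa/4}$, so that $\delta(p)\le\kappa$, and take $u_0=0$. Then
\[
u_{s+1}-u_s=\eps+\log(1+be^{-u_s})-\log(1+be^{u_s+\eps}).
\]
While $\abs{u_s}\le\kappa/8$, this increment is within $3e^{-\kappa/8}\le\eps/2$
of $\eps$. Hence $r_t\ge2\eps$ for all $t\le\kappa/(24\eps)$.

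\emph{(iii)} Now $\gamma>1$. Fix $c\in(0,1/3)$ with $(3c)^\gamma\le c/3$. Take
\[
A=I+\frac cN\mathbf 1\mathbf 1^\top\in\R^{N\times N},\qquad
N=\lfloor c(e^{\alpha\kappa/2}-1)\rfloor,
\]
so that $\delta(p)=(2/\alpha)\log(1+N/c)\le\kappa$. Normalize $z_s(N)=1$, write
$v_s=\mathbf 1-z_s$, and start from $v_0(i)=(1-c)^i$ for $i<N$. Then
$v_{s+1}(i)=\psi_s(v_s(i))$, where
\[
\psi_s(v)=1-\Big(1-\frac{v}{1+b_s}\Big)^\gamma,\qquad
b_s=\frac cN\sum_jz_s(j)\le c.
\]
The map $\psi_s\colon[0,1]\to[0,1]$ is increasing and concave, with $\psi_s(0)=0$
and $\psi_s(v)\le\gamma v$. By induction,
\[
v_s(i+1)\ge(1-c)v_s(i)\quad(i\le N-2),\qquad
v_s(N-1)\le\gamma^s(1-c)^{N-1}.
\]
Moreover, $z_s(i)\le2c$ implies $z_{s+1}(i)\le(3c)^\gamma\le c/3$. In particular,
$v_s(1)\ge1-c$ for all $s$.

For the first $\Omega(N)$ values of $s$, we have $v_s(N-1)\le1-c$. The smallest
$i$ with $v_s(i)\le1-c$ then satisfies $v_s(i)\ge(1-c)^2$. Thus
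$z_s(i)\in[c,2c]$ and $z_{s+2}(i)\le c/3$, which gives
$\dH(z_{s+2},z_s)\ge\log3>1$. So $\tau_\eps=\Omega(N)$.

\subsection{Proof of Theorem~\ref{thm:tri}: Upper Bounds}

\emph{(i)} We have $r_2\le\kappa$ and $r_{t+1}\le\gamma^2r_t$.

\emph{(ii)} Here $x_{t+1}^{1/2}\propto AA^\top x_t^{1/2}$. Let $\varphi$ and
$\psi$ be the positive left and right leading singular vectors of $A$. Let
$(X,Y)$ have law proportional to $\varphi(i)A(i,j)\psi(j)$. Conditioning first on
$Y$ and then on $X$ maps a function $h$ of $X$ to a fixed multiple of
$AA^\top(\varphi h)/\varphi$. So the choice $h_0=x_2^{1/2}/\varphi$ gives
$h_{2l}\propto x_{l+2}^{1/2}/\varphi$.

Fix $i\in[m]$ and let
\[
g_0=\frac{\E[\Pr(X=i\mid Y)\mid X]}{\Pr(X=i)}\propto\frac{AA^\top e_i}{\varphi}.
\]
Conditional expectations are self-adjoint, so $J_k=h_{k+2}(i)$ for even $k$. The
vectors $x_2^{1/2}$, $AA^\top e_i$, and $\varphi$ are images of positive vectors
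under $A$. By Lemma~\ref{lem:basic}(ii), we may take $\beta=\kappa/2$.

Let $t\ge3+3\kappa$ and $k=2(t-3)$. Applying Lemma~\ref{lem:harnack} for every
$i$, we get
\[
r_t=2\dH(h_{k+4},h_{k+2})\le\frac{28\beta}{k}=\frac{7\kappa}{t-3}.
\]
Now take $t=3+\lceil7\kappa/\eps\rceil$.

\emph{(iii)} By Lemma~\ref{lem:basic}, $x_2\ge e^{-\kappa}x^\star$ and
$y_2\ge e^{-\kappa}y^\star$, so $f(x_2,y_2)-f^\star\le2\kappa$.
Lemma~\ref{lem:descent} then gives
\begin{equation}\label{eq:sum}
\sum_{t\ge2}\norm{x_{t+1}-x_t}_1^2\le\frac{4\kappa}{\alpha}.
\end{equation}
Fix $t\ge2$, and let $\omega_j$ be the probability vector proportional to
$(Ae_j)x_t^{1-\alpha}$. We have
$\dH(\omega_j,x_t)=\dH(Ae_j,x_t^\alpha)\le\alpha\kappa$, so
$\omega_j\le e^{\alpha\kappa}x_t$. Since $\abs{u^{1-\alpha}-1}\le\abs{u-1}$ for
$u>0$,
\[
\left|\frac{(A^\top x_{t+1}^{1-\alpha})(j)}{(A^\top x_t^{1-\alpha})(j)}-1\right|
\le\sum_i\omega_j(i)\left|\frac{x_{t+1}(i)}{x_t(i)}-1\right|
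\le e^{\alpha\kappa}\norm{x_{t+1}-x_t}_1\eqqcolon\theta_t.
\]
If $\theta_t\le\alpha\eps/(3\gamma)$, then
$\dH(y_{t+1},y_t)\le3\theta_t/\alpha$, and hence $r_{t+1}\le\eps$.
By~\eqref{eq:sum}, this happens for some $t=O(\kappa e^{2\alpha\kappa}/\eps^2)$.
\qed

\section{Stopping Time in Terms of the Input Length}

The example for Theorem~\ref{thm:tri}(iii) needs a number of coordinates
proportional to the number of long steps. In this section, we obtain
exponentially many long steps from polynomially many coordinates and bits, and we
use these steps to carry out a computation. From now on, $\alpha\in(0,1/2)$, so
$\gamma>1$.

\subsection{Lower Bounds and the Role of the Initial Point}

\begin{theorem}\label{thm:exp}
Fix $\alpha\in(0,1/2)$. For every $k$, there are a symmetric rational
distribution $p$ and a rational initial point $x_1$, both of full support and of
bit length $k^{O(1)}$, such that $\dH(x_{t+1},x_t)>1$ for all $t\le2^k$.
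\end{theorem}

\begin{theorem}\label{thm:pspace}
Fix a rational $\alpha\in(0,1/2)$. Given rational $p$ and $x_1$ of full support,
it is PSPACE-hard to distinguish between the following cases.
\begin{enumerate}[label=(\roman*)]
\item The iterates $(x_t,y_t)$ converge to a minimizer of~\eqref{eq:problem}.
\item $f(x_t,y_t)\ge f^\star+1$ for all $t$.
\end{enumerate}
This holds even if $p$ is symmetric and the minimizer is unique.
\end{theorem}

The next theorem shows that Theorem~\ref{thm:exp} cannot hold with a uniform
initial point.

\begin{theorem}\label{thm:uniform}
Fix $\alpha\in(0,1/2)$. Let $\eps\in(0,1]$, $F=f(x_1,y_1)$, and
$\Lambda=\log(8/(\eps p_{\min}))$, where $p_{\min}$ is the smallest entry of $p$.
Then
\[
\tau_\eps\le(mn\,e^F\Lambda/\eps)^{O(1)}.
\]
If $x_1$ is uniform, then $e^F\le mn$.
\end{theorem}

Theorem~\ref{thm:uniform} and the four lemmas of the next subsection are proved
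in Appendix~\ref{app}.

\subsection{Simulating Cascades}

The lower bounds are built in two stages. We first program a simple model of
computation, and then embed that model in the iteration~\eqref{eq:sym}.

We call a construction \emph{efficient} if it has polynomial size and, when
$\alpha$ is rational, runs in polynomial time. Real numbers are then computable
to any polynomial number of bits.

\begin{definition}
A \emph{cascade} is a finite ordered set of nodes. Each node $v$ has a type
$\phi_v\in\{\mathrm{id},\exp\}$ and rational parameters $\lambda_v\in[0,1]$,
$b_v$, and $c_{vu}\ge0$ for $u<v$. Its state and output are given by $a_v(0)=0$
and, for $s\ge1$,
\[
a_v(s)=\lambda_va_v(s-1)+b_v+\sum_{u<v}c_{vu}o_u(s),\qquad
o_v(s)=\phi_v(a_v(s)).
\]
The cascade is \emph{$K$-bounded up to time $T$} if $o_v(s)\le K$ for every node
of type $\exp$ and every $s\in[T]$.
\end{definition}

We take $\lambda_v=0$ unless stated otherwise. A cascade has no negative weights
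and no feedback between distinct nodes. It can nevertheless oscillate for an
exponentially long time, and evaluate a quantified Boolean formula.

\begin{lemma}\label{lem:osc}
For integers $q\ge2$ and $k,r\ge1$, there is a cascade, efficient in $q+k+r$ and
$3$-bounded up to time $2^k$, with the following property. For every integer
multiple $\theta$ of $\pi/(2q)$, some node has output within $2^{-r}$ of
$\cos(2\pi s/q-\theta)$ for all $s\in[2^k]$.
\end{lemma}

\begin{lemma}\label{lem:qbf}
Let $k$ be sufficiently large. Let $\Phi$ be a closed prenex quantified Boolean
formula with $k$ variables, whose quantifier-free part has size at most $k$.
There are integers $T\in[2^k,2^{3k^3}]$ and $s^\star\in[T/2]$, and a cascade,
efficient in $k$ and $3$-bounded up to time $T$, with two nodes $F^0$ and $F^1$
as follows. For $s\in[T]$, the output of $F^\beta$ is within $2^{-k}$ of the
indicator that $s=s^\star$ and $\Phi$ has truth value $\beta$.
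\end{lemma}

Call a matrix $B\in\R^{N\times N}$, indexed by $\{0,\dots,N-1\}$,
\emph{admissible} if it is non-negative and lower triangular, $B(0,0)=1$, and its
row sums are at most $2$. A \emph{$\nu$-orbit of $B$ from $w^\circ$} is a
sequence $w_0,\dots,w_S$ of non-negative vectors with
\[
w_s(0)=1,\qquad\norm{w_0-w^\circ}_\infty\le\nu,\qquad
\norm{w_{s+1}-(Bw_s)^\gamma}_\infty\le\nu .
\]
The next lemma turns a cascade into an admissible matrix. It relies on
$\gamma>1$, which lets a chain of coordinates amplify a small signal.

\begin{lemma}\label{lem:sim}
Fix $K\ge3$. Consider a cascade that is $K$-bounded up to time $T$, and mark some
nodes of type $\exp$ that no other node reads. There are an admissible
$B\in\R^{N\times N}$, a vector $w^\circ\in[0,2K]^N$ with $w^\circ(0)=1$, an
integer $H\ge1$, a number $\nu\in(0,1)$, and a coordinate $i_v$ for each marked
node $v$, such that every $\nu$-orbit $w_0,\dots,w_S$ of $B$ from $w^\circ$ with
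$S\le T-H$ satisfies
\[
\norm{w_s}_\infty\le2K,\qquad\abs{w_s(i_v)-o_v(s+1)}\le\frac1{10K}
\qquad(0\le s\le S).
\]
The construction is efficient in $\log T$ and the bit length of the cascade. In
particular, $N$, $H$, and $\log(1/\nu)$ are polynomial in these quantities.
\end{lemma}

The last lemma replaces the triangular matrix by a symmetric positive one. Later
coordinates receive much smaller probabilities, so they hardly affect earlier
ones.

\begin{lemma}\label{lem:symm}
Fix $K\ge3$. Let $B$ be admissible, let $w^\circ\in[0,2K]^N$ with
$w^\circ(0)=1$, and let $\nu\in(0,1)$. Let $0<\sigma\le c_0\nu/N$, where $c_0>0$
is a small constant depending on $\alpha$ and $K$. There are a symmetric rational
$p$ and a rational $x_1$, of full support and efficient in $N+\log(1/\sigma)$,
such that the vectors
\[
w_s(i)\coloneqq\sigma^{-\gamma i}z_s(i)/z_s(0)
\]
have the following properties.
\begin{enumerate}[label=(\roman*)]
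\item $w_{s+1}\propto(\tilde Bw_s)^\gamma$ for a positive matrix $\tilde B$,
depending only on $p$ and $\sigma$, with row sums at most $3$ and entries within
$4\sigma$ of those of $B$.
\item $\norm{w_0-w^\circ}_\infty\le\nu$, and
$\norm{w_{s+1}-(Bw_s)^\gamma}_\infty\le\nu$ whenever $\norm{w_s}_\infty\le2K$.
\item If $B(N-1,N-1)=1$, then every other entry of $p^\alpha$ is at most
$6\sigma^{\gamma-1}$ times its last diagonal entry.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:exp}}

We may assume that $k$ is large. Let $T=2^{k+2}$. Apply Lemma~\ref{lem:osc} up to
time $T$, with $q=3$, $r=6$, and $\theta=\pi/2$. Add a marked node $v$ of type
$\exp$ that reads the resulting node with weight $4$. Its state is within $0.1$
of $4\sin(2\pi s/3)$.

Apply Lemma~\ref{lem:sim} with $K=e^5$, and then Lemma~\ref{lem:symm}. Suppose
that $w_0,\dots,w_s$ is a $\nu$-orbit and $s<T-H$. Then $\norm{w_s}_\infty\le2K$
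by Lemma~\ref{lem:sim}, so $w_0,\dots,w_{s+1}$ is a $\nu$-orbit by
Lemma~\ref{lem:symm}(ii). By induction, $w_0,\dots,w_{T-H}$ is a $\nu$-orbit.

Since $o_v\ge1/K$, the number $\log w_s(i_v)$ is within $1/4$ of
$4\sin(2\pi(s+1)/3)$ for all $s\le T-H$. The latter quantity changes by at least
$2\sqrt3$ when $s$ increases by two. As $w_s(0)=1$, we obtain
\[
\dH(z_{s+2},z_s)=\dH(w_{s+2},w_s)\ge2\sqrt3-\tfrac12>1\qquad(s+2\le T-H).
\]
Finally, $H=k^{O(1)}\le T/2$, and the theorem follows from~\eqref{eq:sym}. \qed

\subsection{Proof of Theorem~\ref{thm:pspace}}

We reduce from the evaluation of quantified Boolean formulas, which is
PSPACE-complete~\cite{SM}. Pad the given formula $\Phi$ with dummy variables so
that Lemma~\ref{lem:qbf} applies. We will add two traps to the iteration, and let
the truth value of $\Phi$ select the trap into which the iterates fall.

\emph{Construction.} Fix $\rho>0$ with $12\gamma(8\rho)^{\gamma-1}\le1/2$. Then
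fix an integer $c\ge1$ with
\[
(3e^{-c})^\gamma\le e^{-c}/2,\qquad(e^c/2)^\gamma-1\ge4e^c/\rho .
\]
For $\beta\in\{0,1\}$, add to the cascade of Lemma~\ref{lem:qbf} a marked node
with output $\exp(c(2F^\beta-1))$. Apply Lemma~\ref{lem:sim} with $K=2e^c$, and
let $i_0$ and $i_1$ be the coordinates of the marked nodes. Decrease $\nu$ so
that $\nu\le e^{-c}/2$. For large $k$, we have $s^\star\le T-H$.

Append two coordinates $j_0$ and $j_1$, in this order, with
\[
(Bw)(j_\beta)=w(j_\beta)+w(i_\beta),\qquad w^\circ(j_\beta)=0 .
\]
The enlarged matrix is admissible, and we write $N$ for its size. Apply
Lemma~\ref{lem:symm}, with $\sigma$ also satisfying $4\sigma\le\rho$,
$\sigma\le0.01$, and $6N^2\sigma^{\gamma-1}\le0.01$. This produces $(p,x_1)$ in
polynomial time.

\emph{The traps.} Let $\mathcal C_\beta$ be the set of non-zero $w\ge0$ with
$w(i)\le\rho w(j_\beta)$ for all $i\ne j_\beta$. On this set, normalize
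$w(j_\beta)=1$. The iteration becomes
\[
w(i)\longmapsto\left(\frac{(\tilde Bw)(i)}{(\tilde Bw)(j_\beta)}\right)^\gamma
\qquad(i\ne j_\beta).
\]
Column $j_\beta$ of $B$ is $e_{j_\beta}$. Hence the denominator is at least
$1/2$, and the numerator is at most $3\rho+4\sigma\le4\rho$. Both are
$3$-Lipschitz in $\norm\cdot_\infty$, so their quotient is at most $8\rho$ and is
$12$-Lipschitz. By the choice of $\rho$, the iteration maps $\mathcal C_\beta$
into itself and contracts it by a factor of $1/2$.

\emph{The iterates enter the correct trap.} Let $\beta$ be the truth value of
$\Phi$, and return to the normalization $w_s(0)=1$. Along a $\nu$-orbit,
Lemmas~\ref{lem:qbf} and~\ref{lem:sim} show that $w_s(i_0)$ and $w_s(i_1)$ are at
most $2e^{-c}$ for $s<s^\star$, with the single exception
$w_{s^\star-1}(i_\beta)\ge e^c/2$.

By the choice of $c$ and $\nu$, both appended coordinates therefore stay at most
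$e^{-c}$ before time $s^\star$. The induction in the proof of
Theorem~\ref{thm:exp} now shows that $w_0,\dots,w_{s^\star}$ is a $\nu$-orbit. At
time $s^\star$,
\[
w_{s^\star}(j_\beta)\ge(e^c/2)^\gamma-\nu\ge2K/\rho,
\]
while all other coordinates are at most $2K$. So $w_s\in\mathcal C_\beta$ for all
$s\ge s^\star$.

\emph{Only $\mathcal C_1$ contains a minimizer.} Put
$G(x,y)\coloneqq e^{-(1-\alpha)f(x,y)}/p(j_1,j_1)^\alpha$. By
Lemma~\ref{lem:symm}(iii),
\[
0\le G(x,y)-\big(x(j_1)y(j_1)\big)^{1-\alpha}\le0.01 .
\]
The maximum of $G$ is at least $1$, so every minimizer of $f$ has
$x^\star(j_1)\ge1/2$. In the $w$-coordinates, $x^\star$ then satisfies
$w(i)\le\sigma^\gamma w(j_1)$ for $i\ne j_1$, and so it lies in $\mathcal C_1$.
It is fixed by two steps of~\eqref{eq:sym}, so it is the unique fixed point of
the contraction on $\mathcal C_1$. Thus the minimizer is unique, and the iterates
converge to it if $\Phi$ is true.

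If $\Phi$ is false, then $w_s(j_1)\le w_s(j_0)$ for $s\ge s^\star$. For all large
$t$, this gives $x_t(j_1)^{1-\alpha}\le\sigma^\gamma$ and $G(x_t,y_t)\le0.02$.
Hence $f(x_t,y_t)\ge f^\star+\log50$. Since the objective is non-increasing, this
inequality holds for all $t$. \qed

\section{Discussions}

The restriction $\alpha\ge1/2$ in~\cite{TWCL} cannot be removed by asking only
for approximate stationarity in Hilbert's projective metric. Over all initial
points, the stopping time changes from logarithmic to linear to exponential in
the projective diameter as $\alpha$ passes through $1/2$. Below $1/2$, the
algorithm can evaluate quantified Boolean formulas before it settles.

Our lower bounds concern the algorithm and not the complexity of
problem~\eqref{eq:problem}. Indeed, the minimizer in the proof of
Theorem~\ref{thm:pspace} is easy to find. Likewise, Theorem~\ref{thm:uniform}
guarantees approximate stationarity and not optimality.

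Two questions remain. The first is the exact exponent in
Theorem~\ref{thm:tri}(iii), which lies between $\alpha/2$ and $2\alpha$. The
second is whether Theorem~\ref{thm:pspace} holds for the uniform initial point.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:harnack}}

Let $k\ge2$ be any even integer, and define
\[
P_s=\frac{g_sh_{k-s}}{J_k}\quad(0\le s\le k),\qquad
Q_s=\frac{g_sh_{k-s-1}}{J_k}\quad(0\le s<k).
\]
Then $\E[Q_s\mid Z_s]=P_s$ and $\E[Q_s\mid Z_{s+1}]=P_{s+1}$, so all these
variables have mean one. In other words, $\E[g_ih_j]=J_k$ whenever
$i+j\in\{k-1,k\}$.

Consider the non-negative relative entropies
\begin{align*}
a_s&=\E[Q_s\log(Q_s/P_s)]=\E[P_{s+1}\log h_{k-s-1}]-\E[P_s\log h_{k-s}],\\
b_s&=\E[Q_s\log(Q_s/P_{s+1})]=\E[P_s\log g_s]-\E[P_{s+1}\log g_{s+1}].
\end{align*}
Their sums over $s$ telescope. Conditioning does not decrease the minimum of a
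function, so $\sum_sa_s\le\beta$ and $\sum_sb_s\le\beta$.

For the lower estimate, Jensen's inequality under the density $Q_s$ gives
\[
\frac{J_{k+2}}{J_k}=\frac{\E[g_{s+1}h_{k-s}]}{J_k}
=\E\Big[\frac{P_sP_{s+1}}{Q_s}\Big]\ge e^{-a_s-b_s},
\]
and some $s$ has $a_s+b_s\le2\beta/k$.

For the upper estimate, put $\chi(u)=u\log u-u+1$, and note that
$\chi(u)\ge(\sqrt u-1)^2$. We claim that
\[
(u-1)(v-1)\ge-3\chi(u)-3\chi(v)\qquad(u,v>0).
\]
By symmetry, it suffices to treat $u>1>v$. With $\bar u=\sqrt u-1$ and
$\bar v=1-\sqrt v$,
\[
(u-1)(1-v)=(\bar u^2+2\bar u)(1-v)\le\bar u^2+4\bar u\bar v
\le3\bar u^2+3\bar v^2,
\]
which proves the claim.

For $1\le s<k$, take $u=Q_{s-1}/P_s$ and $v=Q_s/P_s$. Then
\[
\frac{J_{k-2}}{J_k}=\frac{\E[g_{s-1}h_{k-s-1}]}{J_k}=\E[P_suv]
=1+\E[P_s(u-1)(v-1)]\ge1-3(b_{s-1}+a_s).
\]
Averaging over $s$ gives $J_{k-2}/J_k\ge1-6\beta/(k-1)$. Replace $k$ by $k+2$,
and use $-\log(1-u)\le2u$ for $0\le u\le1/2$. \qed

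\subsection{Proof of Lemma~\ref{lem:osc}}

We generate a slow rotation and then double its frequency $k+3$ times. Let $L$ be
a multiple of $4q$, and let $\theta_j=2\pi j/L$ for $j\in[L]$. We say that $L$
nodes \emph{carry frequency $\omega$ with error $\mu$} if their outputs are
within $\mu$ of $\cos(\omega s-\theta_j)$ for all $s\in[2^k]$. Real coefficients
below are rounded to polynomially many bits, keeping their signs, so that
rounding adds an error of at most $2^{-L}$ at each stage.

\emph{A slow rotation.} Form a chain of $L$ nodes of type $\mathrm{id}$ with
$\lambda_v=1$. The first has bias $1$, and each later node reads its predecessor
with weight $1$. The $l$-th node outputs $\binom{s+l-1}{l}\le s^l$. A second
chain, with bias $-1$, outputs the negatives of these numbers. So any real linear
combination of them can be formed with non-negative weights.

Let $\omega=2\pi/(q2^{k+3})$, so that $2^k\omega\le1/2$. In the binomial series
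\[
e^{\ii\omega s}=\sum_{l\ge0}\binom{s+l-1}{l}(1-e^{-\ii\omega})^l,
\]
the $l$-th term has modulus at most $2^{-l}$. Truncate at $l=L$, multiply by
$e^{-\ii\theta_j}$, and take real parts. This gives nodes that carry frequency
$\omega$ with error $2^{1-L}$.

\emph{Doubling.} Write
$e^{\cos\vartheta}=\sum_{l\in\mathbb Z}I_le^{\ii l\vartheta}$. The coefficients
are
\[
I_l=\sum_{j\ge0}\frac{2^{-2j-\abs l}}{j!\,(j+\abs l)!}\in(0,2^{1-\abs l}].
\]
Averaging over the angles $\theta_j$ gives, for all $\vartheta$ and $\theta$,
\begin{align*}
\frac1L\sum_{j=1}^L\big(1+\cos(2\theta_j-\theta)\big)e^{\cos(\vartheta-\theta_j)}
&=\sum_{l\equiv0\ (\mathrm{mod}\ L)}I_le^{\ii l\vartheta}
+\operatorname{Re}\sum_{l\equiv2\ (\mathrm{mod}\ L)}I_le^{\ii(l\vartheta-\theta)}\\
&=I_0+I_2\cos(2\vartheta-\theta)+O(2^{-L}).
\end{align*}
The weights on the left are non-negative and sum to one.

Suppose that some nodes carry a frequency with error $\mu\le0.09$. Exponentiate
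their outputs, which gives values at most $3$. Form the above averages for
$\theta=\theta_1,\dots,\theta_L$, subtract $I_0$, and divide by $I_2$. The new
nodes carry twice the frequency with error at most $C(\mu+2^{-L})$, where
$C\ge1$ is an absolute constant.

After $k+3$ doublings, the frequency is $2\pi/q$. All errors along the way are at
most $(2C)^{k+3}2^{1-L}$. A suitable $L=O(q+k+r)$ makes this at most
$\min\{2^{-r},0.09\}$. \qed

\subsection{Proof of Lemma~\ref{lem:qbf}}

We use the same symbol for a node and its output.

\emph{Step 1: conjunctions.} For $l\le3$ and an integer $R\ge1$, one node
computes
\[
\AND(o_1,\dots,o_l)\coloneqq\exp\big(R(o_1+\dots+o_l-l)\big).
\]
Suppose that $3R\mu\le1$ and all inputs are at most $1+\mu$. Then the output lies
in $(0,3]$. It is within $6R\mu$ of $1$ if all inputs are at least $1-\mu$, and
it is at most $3e^{-R}$ if some input is at most $\mu$.

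\emph{Step 2: Boolean functions of time.} Let $\chi$ be a Boolean circuit that
reads the binary expansion of $s\in[2^{k'}]$. We show that, for any $r$, a
cascade that is $3$-bounded up to time $2^{k'}$ can output $\chi(s)$ to within
$2^{-r}$. It is efficient in $k'$, $r$, and the size of $\chi$.

Take the first $k'+1$ primes, each of which is $O(k'^2)$. For such a prime $q$
and a residue $l$, the quantity
\[
\exp\big(Rq^2(\cos(2\pi(s-l)/q)-1)\big)
\]
equals $1$ if $s\equiv l\pmod q$, and is at most $e^{-8R}$ otherwise. By
Lemma~\ref{lem:osc}, a node can output the indicator of $s\equiv l\pmod q$ to
within $e^{-R}$. The complementary indicator is the sum of the indicators of the
other residues.

By the Chinese remainder theorem, a polynomial-size circuit of fan-in two
computes $\chi(s)$ from these indicators. Represent each wire by two nodes, one
for its value and one for its complement. Each of the two nodes of a gate is a
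sum of at most four conjunctions of nodes of its input wires. By Step~1, the
error at depth $d$ is $O(k'^2)\cdot O(R)^de^{-R}$. A polynomially large $R$ makes
all errors at most $\min\{2^{-r},1/(3R)\}$.

\emph{Step 3: a schedule.} Write
$\Phi=\mathsf Q_kb_k\cdots\mathsf Q_1b_1\,\Phi_0(b)$, and put
$\Phi_j=\mathsf Q_jb_j\,\Phi_{j-1}$. Let
\[
W=2^{k^2},\qquad T=W^{2k+1},\qquad s(b)=1+\sum_{j=1}^kb_jW^{2j}\le T/2 .
\]
Let $S_j=\{s(b):b\in\{0,1\}^k,\ b_1=\dots=b_j=1\}$ for $0\le j\le k$. The set
$S_k$ has a single element, which we call $s^\star$. We construct nodes
$F_j^\beta$ that approximate the indicator of
\[
s=s(b)\in S_j\quad\text{and}\quad\Phi_j(b_{j+1},\dots,b_k)=\beta
\]
with error at most
\[
\mu_j\coloneqq(200R^2)^j/W,\qquad\text{where now }
R\coloneqq\lceil\log(3TW)\rceil=O(k^3).
\]
For large $k$, we have $\mu_k\le\min\{2^{-k},1/(3R)\}$, so Step~1 applies
throughout.

Step~2 provides $F_0^\beta$, as well as nodes $C_j^0$ and $C_j^1$ for the
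indicators of $S_{j-1}\setminus S_j$ and $S_j$, all with error at most $1/W$.

\emph{Step 4: quantifiers.} At level $j$, we store the result for $b_j=0$ until
the result for $b_j=1$ arrives $W^{2j}$ steps later. Define
\begin{align*}
G_j^\beta&=\AND(F_{j-1}^\beta,C_j^0),\\
M_j^\beta(s)&=(1-W^{-2j-1})M_j^\beta(s-1)+G_j^\beta(s),\\
F_j^\beta&=\sum_{\beta_0\ast\beta_1=\beta}
\AND(M_j^{\beta_0},F_{j-1}^{\beta_1},C_j^1),
\end{align*}
where $\ast$ is $\wedge$ if $\mathsf Q_j=\forall$, and $\vee$ otherwise. Call the
elements of $S_{j-1}\setminus S_j$ \emph{writing times}. We split
$M_j^\beta(s)$ into three parts.
\begin{itemize}
\item At times other than writing times, $G_j^\beta\le3e^{-R}$. These times
contribute at most $3Te^{-R}\le1/W$.
\item Distinct writing times are at least $W^{2j+2}/2$ apart. All but the most
recent one therefore contribute at most $3\sum_{l\ge1}e^{-lW/2}\le1/W$.
\item At the most recent writing time, if there is one, $G_j^\beta$ is within
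$6R\mu_{j-1}+1/W$ of the indicator of $\Phi_{j-1}=\beta$. It enters with weight
at most $1$. If $s\in S_j$, this writing time is $s-W^{2j}$, and the weight is at
least $1-1/W$.
\end{itemize}
Put $\mu'=10R\mu_{j-1}\ge6R\mu_{j-1}+4/W$. Then $M_j^\beta\le1+\mu'$ at all times
in $[T]$. At time $s(b)\in S_j$, it is within $\mu'$ of the indicator of
$\Phi_{j-1}(0,b_{j+1},\dots,b_k)=\beta$.

The node $F_j^\beta$ is a sum of at most three conjunctions. By Step~1, its error
is at most $3(6R\mu'+1/W)\le\mu_j$. The nodes $F^\beta\coloneqq F_k^\beta$ prove
the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:sim}}

Insert identity nodes so that the cascade has layers $1,\dots,d$, each node reads
only the preceding layer, and the marked nodes lie in layer $d$. Let $M$ bound
$T$, $K$, the number of nodes, and the absolute values of all parameters and all
states up to time $T$. Since
\[
\abs{a_v(s)}\le T\Big(\abs{b_v}+\sum_uc_{vu}\max_{s'\le T}\abs{o_u(s')}\Big)
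\]
and the cascade is $K$-bounded, we can take $\log M$ polynomial.

Let $\eta=\gamma^{-\ell}$, where $\ell$ is an integer of order $d\log M$, large
enough that $\eta\le M^{-Cd}$ for a large constant $C$. Choose
\[
\nu\le\eta^4\big(2\gamma(2K)^\gamma\big)^{-2\ell-1}
\]
with $\log(1/\nu)=O(\ell)$.

\emph{The matrix.} Besides coordinate $0$, use coordinates
$(v,0),\dots,(v,2\ell)$ for each node $v$, ordered by layer, then by node, then
by the second index. Put $h_v=\eta^2$ if $\phi_v=\exp$, and $h_v=\eta^3$
otherwise. From a vector $w$ with $w(0)=1$, read off
\[
\hat a_v=\frac{w(v,0)-1}{h_v},\qquad
\hat o_v=\begin{cases}
w(v,2\ell)&\text{if }\phi_v=\exp,\\
(w(v,2\ell)-1)/\eta&\text{if }\phi_v=\mathrm{id}.
\end{cases}
\]
Define $(Bw)(0)=w(0)$, $(Bw)(v,j)=w(v,j-1)$ for $j\ge1$, and
\begin{equation}\label{eq:core}
(Bw)(v,0)=1+\frac{h_v}{\gamma}
\Big(\lambda_v\hat a_v+b_v+\sum_uc_{vu}\hat o_u\Big),
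\end{equation}
where constant terms are regarded as multiples of $w(0)$.

In~\eqref{eq:core}, the coefficient of $w(0)$ is
$1-\lambda_v/\gamma+O(\eta M^2)$, which is positive because $\gamma>1$. The other
coefficients are non-negative, and the row sum is $1+O(\eta^2M^2)$. So $B$ is
admissible. For a marked node $v$, set $i_v=(v,2\ell)$.

\emph{Timing.} For $v$ in layer $l$, define the lead
\[
L(v,j)=(d-l+1)(2\ell+1)-j,
\]
and let $H=d(2\ell+1)$. At step $s$, coordinate $(v,j)$ represents time
$s+L(v,j)$ of the cascade. Apart from itself and coordinate $0$, a coordinate
reads only coordinates whose lead is larger by one, so these times are
consistent. Also $L(i_v)=1$ for each marked node. Put
\[
w^\circ(v,j)=\big(1+h_va_v(L(v,j))\big)^{\gamma^j}.
\]
These entries lie in $[0,2K]$. They involve only the first $H$ steps of the
cascade, so they can be computed efficiently. (If $H>T$, the lemma is vacuous.)

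\emph{Errors.} Consider a $\nu$-orbit with $S\le T-H$. Let $\mu_l$ be the largest
value of $\abs{\hat o_v-o_v}$ in layer $l$ at corresponding times, and let
$\mu_0=0$. We show by induction on $l$ that
\begin{equation}\label{eq:rec}
\mu_l=O\big(M^4(\mu_{l-1}+\eta)\big).
\end{equation}
By the choice of $\eta$ and the induction hypothesis, $M^4(\mu_{l-1}+\eta)$ is
smaller than any prescribed constant.

Fix $v$ in layer $l$, and let $E_s$ be the error $\abs{\hat a_v-a_v}$ at step
$s$. Then $E_0\le\nu/h_v\le\eta$. While $E_s\le1$, the expression $\xi$ in
parentheses in~\eqref{eq:core} is within $E_s+M^2\mu_{l-1}$ of the next state of
$v$. Here we used $\lambda_v\le1$. In particular, $\abs\xi\le M+2$, and
\[
(1+h_v\xi/\gamma)^\gamma=1+h_v\xi+O(h_v^2M^2).
\]
Therefore $E_{s+1}\le E_s+M^2\mu_{l-1}+O(\eta M^2)$. There are at most $M$ steps,
so
\[
E_s=O\big(M^3(\mu_{l-1}+\eta)\big)\le1/3\qquad\text{for all }s\le S.
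\]

Next, each $w_s(v,j)$ arises from at most $2\ell$ noisy applications of
$u\mapsto u^\gamma$. The starting value is either an earlier value
$1+h_v\hat a_v$ of coordinate $(v,0)$, or an entry of $w_0$. In the second case,
take $\hat a_v=a_v$.

Without noise, the result would be $(1+h_v\hat a_v)^{\gamma^j}$. This lies
between $1$ and $(1+h_v\hat a_v)^{1/\eta^2}$, so it is at most $3K/2$. The map
$u\mapsto u^\gamma$ is $\gamma(2K)^\gamma$-Lipschitz on $[0,2K]$. By the choice
of $\nu$, the accumulated noise is at most $\eta^4$. Thus all these coordinates
are at most $2K$, and
\[
w_s(v,2\ell)=\exp\big(\eta^{-2}h_v\hat a_v+O(\eta^{-2}h_v^2M^2)\big)+O(\eta^4).
\]
For both types of node, this gives $\hat o_v=\phi_v(\hat a_v)+O(\eta M^3)$. Since
$\phi_v$ is $2K$-Lipschitz between $a_v$ and $\hat a_v$, we
obtain~\eqref{eq:rec}.

Iterating~\eqref{eq:rec} gives $\mu_d\le M^{O(d)}\eta\le1/(10K)$, provided that
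$C$ is large enough. \qed

\subsection{Proof of Lemma~\ref{lem:symm}}

Define a symmetric positive matrix by
\[
\bar A(i,j)=\bar A(j,i)=\sigma^{i-\gamma j}\big(B(i,j)+\sigma\big)
\qquad(j\le i).
\]
The logarithms of its entries are $O(N\log(1/\sigma))$ in absolute value. Round
$\bar A^{1/\alpha}$ symmetrically and normalize. This gives a rational $p$ of
polynomial bit length such that $p^\alpha$ is proportional to a matrix $A'$ whose
entries are within a factor $1\pm\sigma$ of those of $\bar A$.

(i) Substituting $z(i)=\sigma^{\gamma i}w(i)$ in~\eqref{eq:sym} gives
$w_{s+1}\propto(\tilde Bw_s)^\gamma$, where
$\tilde B(i,j)=\sigma^{\gamma j-i}A'(i,j)$. Up to a factor $1\pm\sigma$, this
entry equals
\[
B(i,j)+\sigma\quad\text{if }j\le i,\qquad
\sigma^{(1+\gamma)(j-i)}\big(B(j,i)+\sigma\big)\quad\text{if }j>i.
\]
In both cases, it is within $4\sigma$ of $B(i,j)$. The row sums are at most
$2+4N\sigma\le3$.

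(ii) If $\norm{w_s}_\infty\le2K$, then $\norm{Bw_s}_\infty\le4K$,
$(Bw_s)(0)=1$, and $\norm{\tilde Bw_s-Bw_s}_\infty\le8NK\sigma$. Hence
\[
w_{s+1}=\left(\frac{\tilde Bw_s}{(\tilde Bw_s)(0)}\right)^\gamma
=(Bw_s)^\gamma+O(NK^{\gamma+1}\sigma),
\]
and the error is at most $\nu$ if $c_0$ is small.

For the initial point, round the numbers
$\big(\sigma^{\gamma i}\max\{w^\circ(i),\sigma\}\big)^{1/(1-\alpha)}$ with
relative error at most $\sigma$, and normalize. The resulting $x_1$ has
polynomial bit length, and $\norm{w_0-w^\circ}_\infty=O(K\sigma)\le\nu$.

(iii) The last diagonal entry of $\bar A$ is at least
$\sigma^{(1-\gamma)(N-1)}$. Any other pair $j\le i$ has $j\le N-2$, so
$i-\gamma j\ge(1-\gamma)(N-2)$. The corresponding entry is at most
$3\sigma^{(1-\gamma)(N-2)}$. Rounding changes the ratio by a factor of at most
two. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

Let $v_0,v_1,v_2,\dots$ be the sequence $x_1,y_1,x_2,\dots$, and put
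$z_s=v_s^{1-\alpha}$. Let $f_s$ be the objective value at the pair formed by
$v_s$ and $v_{s+1}$. Then $F=f_0\ge f_1\ge\dots\ge0$, and
\[
z_{s+1}=\big(e^{(1-\alpha)f_s}A_sz_s\big)^\gamma,
\]
where $A_s=A^\top$ for even $s$ and $A_s=A$ for odd $s$. The entries of $A$ lie
in $[p_{\min}^\alpha,1]$, and $\norm{z_s}_1\ge1$. So $z_s\ge p_{\min}$ for
$s\ge1$.

Let $k$ be the smallest positive even integer with $\gamma^k\ge\Lambda$, and put
\[
\eta=\frac{\eps(\gamma-1)}{16\gamma^{k+1}},\qquad
\Gamma=\frac{2mn\,e^F}{\eta},\qquad
\mu=\Gamma^{-\gamma/(\gamma-1)},\qquad
\theta=\min\Big\{\eta,\ \frac\alpha2\Big(\frac\mu e\Big)^{2/(1-\alpha)}\Big\}.
\]
By the pigeonhole principle, some even $s\le(k+2)F/\theta$ satisfies
$f_s-f_{s+k+2}\le\theta$.

Define $\beta_0=0$ and $\beta_{j+1}=\gamma(\beta_j+2\eta)$. We claim that, for
$0\le j\le k$ and for $(z,z')=(z_{s+j},z_{s+j+2})$ taken in either order,
\begin{equation}\label{eq:boot}
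z'\le e^{\beta_j}z+\mu e^{-\gamma^j}\mathbf 1.
\end{equation}
For $j=0$, Lemma~\ref{lem:descent} gives
$\norm{z_{s+2}-z_s}_\infty\le\norm{v_{s+2}-v_s}_1^{1-\alpha}\le\mu/e$.

For the induction step, let $z_+$ and $z'_+$ be the successors of $z$ and $z'$.
The two updates use the same matrix, and their scalar factors are at most $e^F$
and within a factor $e^\eta$ of each other. Hence
\[
(z'_+)^{1/\gamma}\le e^{\beta_j+\eta}z_+^{1/\gamma}
+mn\,e^F\mu e^{-\gamma^j}\mathbf 1 .
\]
For $a,b\ge0$, we have $a+b\le\max\{e^\eta a,2b/\eta\}$. Together with
$(\Gamma\mu)^\gamma=\mu$, this proves~\eqref{eq:boot} for $j+1$.

Now take $j=k$. We have $\beta_k\le2\eta\gamma^{k+1}/(\gamma-1)=\eps/8$ and
$\mu e^{-\gamma^k}\le\eps p_{\min}/8$. So $z'\le e^{\eps/4}z$ in either order,
and
\[
\dH(v_{s+k+2},v_{s+k})\le\frac{\eps}{2(1-\alpha)}\le\eps .
\]
Therefore $\tau_\eps\le(s+k)/2+1$. Since $\gamma^k\le\gamma^2\Lambda$, this is at
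most $(mn\,e^F\Lambda/\eps)^{O(1)}$.

Finally, $y_1$ minimizes $f(x_1,\cdot)$. If $x_1$ is uniform, then $F$ is at most
the divergence of $p$ from the uniform distribution, which is at most $\log(mn)$.
\qed

\end{document}
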